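# A Scale-Free Trust Region Method for Nonconvex Minimization with One Factorization per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimization over the plane spanned by the gradient and the Newton direction is a cheap substitute for the exact trust region step, but its guaranteed quality depends on the condition number of the Hessian. The exact step avoids this dependence, but is sensitive to the scaling of the variables. We show that either defect can cost arbitrarily many iterations, and we give an algorithm that has neither. It uses no norm and attempts one Cholesky factorization per iteration.

Let $f\ge 0$ be a possibly nonconvex function with locally Lipschitz Hessian, let $F=f(x_0)$, and suppose that $\{f\le 13F\}$ is bounded. In any ellipsoidal norm, let $D$ be the diameter of this set, $M$ a Lipschitz constant of the Hessian around it, and $K=\max\{1,MD^3/F\}$. Without knowing the norm, $M$, or $D$, the algorithm finds an approximate second-order stationary point with gradient at most $\epsilon\le MD^2$ in $O(K^3FM^{1/2}\epsilon^{-3/2})$ expected iterations. This is $K^3$ times the bound for cubic regularization in that norm, and it involves neither the dimension nor a condition number. An expected $O(K^2)$ of the iterations require a line search. We also treat convex functions, local convergence, and a deterministic variant.

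## 1. Introduction.

Trust region algorithms for minimizing $f:R^n\to R$ obtain their steps from the problem

$$\text{minimize } \{g^Td+\tfrac12 d^THd:\ \|d\|\le\Delta\}, \tag{1.1}$$

where $g$ and $H$ are the gradient and Hessian at the current iterate. Two choices must be made: how accurately to solve (1.1), and which norm to use. This paper shows that strong worst-case guarantees can be had without solving (1.1) and without choosing a norm.

The method of Moré and Sorensen [1983] solves (1.1) nearly exactly, using several factorizations. The dogleg of Powell [1970] uses one. Shultz, Schnabel, and Byrd [1985] minimize over a two-dimensional subspace, which for positive definite $H$ is spanned by $g$ and $H^{-1}g$. Byrd, Schnabel, and Shultz [1988] found this step almost as effective as the exact one in their tests. However, they could guarantee a fixed fraction of the optimal reduction only under a bound on $\|H\|/|\lambda_1(H)|$, and showed by example that some such bound is needed. They also left badly scaled problems out of their tests.

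Later work quantified what accurate steps achieve once a norm is fixed. Suppose that $H$ is $M$-Lipschitz and $F$ bounds the possible decrease in $f$. Nesterov and Polyak [2006] showed that cubic regularization, whose steps solve (1.1) for particular radii, finds an approximate second-order point with $\|g\|\le\epsilon$ in

$$O(FM^{1/2}\epsilon^{-3/2}) \tag{1.2}$$

iterations. Carmon, Duchi, Hinder, and Sidford [2020] showed that (1.2) is optimal under these hypotheses. Cartis, Gould, and Toint [2011], Curtis, Robinson, and Samadi [2017], and Sirotenko [2026] obtain the same order with adaptive regularization or trust regions. Birgin and Martínez [2019] and Gratton, Jerad, and Toint [2023] reduce the linear algebra required. All these bounds refer to a norm that the algorithm is given.

The Newton direction needs no norm, but Newton's method with a line search can fail, even for strictly convex functions (Mascarenhas [2007], Jarre and Toint [2016]). Affine invariant methods with global rates are known for convex functions under self-concordance or related hypotheses (Nesterov and Nemirovskii [1994], Hanzely et al. [2022]), and for convex problems in which a bounded feasible set serves as the trust region (Doikov and Nesterov [2023]). For gradient methods, Kunstner et al. [2023] compete with the best diagonal scaling, up to a factor depending on $n$. We know of no earlier affine invariant method with a dimension-free bound for nonconvex functions with Lipschitz Hessian.

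Our main result is such a method, for functions with a known lower bound and a suitable bounded level set. It attains (1.2), up to the factor $K^3$, in every ellipsoidal norm at once.

The idea comes from the example of Byrd, Schnabel, and Shultz, in which the Newton direction is useless because it is very long and $f$ is nearly flat along it. A second point, which we call the probe, can travel far along such a direction with little change in $f$. If it does so with random signs, it cannot continue for long inside a bounded set. The probe therefore comes to rest at a point whose Hessian is a suitable shape for the trust region.

In Section 2 we show that neither two-dimensional nor exact steps have a guarantee of this kind. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 discusses the limits of the results.

## 2. Theoretical Comparison of Exact and Two-Dimensional Steps.

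We begin with the assumptions and notation used throughout.

The function $f$ is twice differentiable, and its Hessian is Lipschitz continuous on bounded sets. A lower bound on $f$ is known; after subtracting it, $f\ge0$.

The starting point is $x_0$, and $F=f(x_0)>0$. The set $S=\{x:f(x)\le 13F\}$ is bounded.

An *ellipsoidal norm* is $\|x\|=(x^TWx)^{1/2}$ with $W$ symmetric positive definite. Its dual norm is $\|\cdot\|_*$. Matrices are measured in the norm induced by this pair.

For such a norm, $D$ is the diameter of $S$, $M$ is a Lipschitz constant of $\nabla^2f$ on $\{x:\|x-x_0\|\le 2D\}$, and

$$K=\max\{1,\ MD^3/F\}.$$

The infimum of $K$ over all ellipsoidal norms is $K_*$. It is unchanged by affine changes of variables, and equals 1 for a quadratic however ill-conditioned.

For $x\in S$ and $\|s\|\le D$, Taylor's theorem gives

$$|f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^T\nabla^2f(x)s|\le \tfrac16M\|s\|^3, \tag{2.1}$$

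$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|_*\le\tfrac12M\|s\|^2. \tag{2.2}$$

The following example is a chain function of the kind used by Nesterov [2004] and Arjevani, Shamir, and Shiff [2019]. Slack variables are added so that the inverse Hessian also respects the chain.

**Theorem 1.** For every $k_0\ge1$ there is a convex $f\ge0$ with positive definite Hessian, $x_0=0$, $f(x_0)=1$, $\min f\le 3/4$, and $K\le 12000$ in the Euclidean norm, with the following property. Suppose that $f(x_k)\le f(x_0)$ for all $k$, and that each $x_{k+1}$ is a linear combination of vectors

$$x_i,\qquad \nabla f(x_i),\qquad B^{-1}\nabla f(x_i)\qquad (i\le k),$$

where each $B$ is a convex combination of $\nabla^2f(x_0),\dots,\nabla^2f(x_k)$. Then $f(x_k)\ge 0.99$ for all $k\le k_0$.

**Proof.** Let $m=400k_0^2$ and $x=(u,q)\in R^m\times R^m$. Put $u_{m+1}=0$ and $p_i=u_i-u_{i+1}-m^{-3/2}q_i$, and define

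$$f(x)=1+\frac{m^2}{2}\sum_{i=1}^m p_i^2-\sqrt m\,u_1+\tfrac14\|u\|^2+\sum_{i=1}^m|q_i|^3+(\|x\|-2)_+^3 .$$

All terms are convex. The quadratic part has a positive definite Hessian $A=\nabla^2f(0)$, because $(u,q)\mapsto(p,u)$ is invertible. At $u_i=(m+1-i)m^{-3/2}$, $q=0$, we have $\|u\|\le1$ and $f\le 3/4$.

Let $V_r$ be the subspace on which $u_i=q_i=0$ for $i>r$. On $V_r$ we have $u_1=\sum_{i\le r}(p_i+m^{-3/2}q_i)$. Each of $\frac12m^2p_i^2-\sqrt m\,p_i$ and $\frac12|q_i|^3-q_i/m$ is at least $-1/(2m)$. Hence

$$f(x)\ge 1-\frac rm+\tfrac14\|u\|^2+\tfrac12\sum_i|q_i|^3+(\|x\|-2)_+^3\qquad(x\in V_r). \tag{2.3}$$

Taking $r=m$ shows that $f\ge0$ and $D\le10$.

The Hessian of $\sum|q_i|^3$ is 6-Lipschitz. For $\|x\|>2$, the third derivative of the last term of $f$ along a unit vector is $6c^3+9c(1-c^2)a(2-a)$. Here $c$ is the cosine of the angle between the vector and $x$, and $a=1-2/\|x\|$. This is at most 6 in absolute value. So $M\le12$ and $K\le12000$.

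Now let $x\in V_r$ with $r\le2k_0$ and $f(x)\le1$. By (2.3), $f(x)\ge0.99$ and $\|u\|^2\le0.02$. By (2.3) and Hölder's inequality, $\|q\|^2\le r(2/m)^{2/3}\le0.06$. Thus the last term of $f$ vanishes near $x$. It follows that $\nabla f(x)\in V_{r+1}$ and

$$\nabla^2f(x)=A+\mathrm{diag}(0,\Lambda),$$

where $\Lambda\ge0$ is diagonal and $\Lambda_{ii}=0$ for $i>r$. Convex combinations $B$ of such matrices have the same form.

Suppose that $B(u,q)\in V_{r+1}$. The rows belonging to $q_i$ give $p_i=0$ for $i>r+1$. For $i>r+2$, the row belonging to $u_i$ reads $m^2(p_i-p_{i-1})+u_i/2=0$, so $u_i=0$, and then $q_i=0$. Hence $B^{-1}V_{r+1}\subseteq V_{r+2}$. By induction $x_k\in V_{2k}$ for $k\le k_0$, which proves the theorem. □

On these functions, exact steps with suitable radii have error $O(k^{-2})$ uniformly in $k_0$, by the convex bound of Nesterov and Polyak [2006]. Descent steps in the plane of $g$ and $H^{-1}g$ make almost no progress for $k_0$ iterations, whatever the radii.

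Now change variables so that $A$ becomes the identity. Expressed in the old variables, the steepest descent direction is $-A^{-1}g$ and the exact step is $-(H+\alpha A)^{-1}g$ with $\alpha\ge0$. Theorem 1 covers both. So in the new variables, descent by exact steps or by cubic regularization also stalls, although $K_*\le12000$.

Finally, the theorem shows that a method built from these directions must evaluate derivatives at points where $f>f(x_0)$ if it is to have a bound in terms of $K_*$. Our probe is allowed to do so.

## 3. The Algorithm.

The algorithm maintains an iterate $x$, a probe $y$, a weight $\theta$, and an integer $N$. For the current probe, let

$$\sigma(w)=f(y+w)+f(y-w)-2f(y).$$

**The Probe Algorithm.**

Start with $x=y=x_0$, $\theta=\frac12$, and $N=2$. Repeat the following iteration.

*Step 1.* Set $b=F/(2N)$, $g=\nabla f(x)$, $G=\nabla^2f(y)$, and

$$B=(1-\theta)\nabla^2f(x)+\theta G .$$

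If $B$ is positive definite, let $d=-B^{-1}g$. Otherwise let $d\ne0$ be any vector with $d^TBd\le0$ and $g^Td\le0$.

*Step 2.* Use the first of the following cases that applies.

- **(N)** $B$ is positive definite and $d^TGd\le\theta^2b$. Put $w=d/\theta$. If $\sigma(w)\le2b$, *report* the point $z=x+d$, replace $x$ by $z$ if $f(z)\le f(x)$, halve $\theta$, and end the iteration.
- **(T)** $d^TGd>0$. Let $s$ be the positive multiple of $d$ with $s^TGs=\theta^2b$, and put $w=s/\theta$. If $f(x+s)\le f(x)-\theta^3b/4$, *accept* $x+s$ as the new $x$ and end the iteration.
- **(U)** Otherwise, let $w$ be the first of $d,2d,4d,\dots$ with $\sigma(w)>2b$.

*Step 3.* Halve $w$ zero or more times, until $\sigma(w)\le2b$. *Move* the probe to $y+w$ or $y-w$ by the toss of a fair coin. If now $f(y)>6F$, or if this was the $N$th move since the start or the last restart, then *restart*: set $y=x_0$ and double $N$.

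The letters stand for "Newton," "truncated," and "unbounded," according to how $d$ meets the trust region $\{s:s^TGs\le\theta^2b\}$. The matrix $G$ need not be positive definite.

Every iteration starts with $f(x)\le F$ and $f(y)\le6F$. The search in case (U) ends, because for large multiples of $d$ both points $y\pm w$ lie outside $S$, and then $\sigma(w)>14F$. The search in Step 3 ends by continuity. Each iteration is therefore a report, an acceptance, or a move.

One attempted Cholesky factorization supplies $d$. If it breaks down, a triangular solve gives a vector with $d^TBd\le0$, as in Moré and Sorensen [1983]. The quality of this vector does not matter, and no eigenvalue is estimated. An iteration needs at most one new gradient and one new Hessian. A report or an acceptance needs at most three new function values, so line searches occur only in moves.

No norm appears in the algorithm. An affine change of variables carries each run into a run for the transformed function. The only freedom is the choice of $d$ when $B$ is not positive definite, and the results below hold for every rule that makes this choice from past information.

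## 4. Convergence Results.

Let $N_\infty$ be the supremum of $N$ over the infinite run, and let $z_j$ be the $j$th reported point.

**Theorem 2.** Under the assumptions of Section 2, the following hold.

(a) $E\,N_\infty\le2\cdot10^5K_*^2$. The probe moves fewer than $2N_\infty$ times in the whole run.

(b) The point $z_j$ is reported within $9\cdot8^jN_\infty$ iterations. In every ellipsoidal norm, and for all $v\in R^n$,

$$\|\nabla f(z_j)\|_*\le4^{-j}MD^2,\qquad v^T\nabla^2f(z_j)v\ge-\tfrac32\,2^{-j}MD\|v\|^2 .$$

(c) For every ellipsoidal norm and $0<\epsilon\le MD^2$, a point $z$ with

$$\|\nabla f(z)\|_*\le\epsilon,\qquad v^T\nabla^2f(z)v\ge-\tfrac32\sqrt{M\epsilon}\,\|v\|^2\quad\text{for all }v$$

is reported within $72N_\infty(MD^2/\epsilon)^{3/2}$ iterations. The expected number of iterations is thus $O(K_*^2K\cdot FM^{1/2}\epsilon^{-3/2})$, with an absolute constant.

For the proof, fix an arbitrary ellipsoidal norm. Since $f\ge0$ and $f(y)\le6F$,

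$$\sigma(w)\le2b\quad\text{implies}\quad f(y\pm w)\le 2f(y)+2b\le13F,\quad\text{so that}\quad y\pm w\in S. \tag{4.1}$$

Define $\rho>0$ by

$$\rho^3=\frac{3D^3}{16KN}. \tag{4.2}$$

Then $M\rho^3\le3b/8$. Also $2\rho<D$, because $K\ge1$ and $N\ge2$.

The first lemma shows that whenever the iterate fails to make progress, the probe takes a step that is long in this norm.

**Lemma 1.** Every move uses a vector $w$ with $\sigma(w)\le2b$ and $\|w\|>\rho$.

**Proof.** The first property holds by construction. In all three cases $w^TGw\le b$, and halving $w$ preserves this inequality. For any such $w$, applying (2.1) at $y$ to $\pm w$ shows that

$$\|w\|\le2\rho\quad\text{implies}\quad\sigma(w)\le w^TGw+\tfrac13M\|w\|^3\le2b. \tag{4.3}$$

If Step 3 halves $w$ at least once, the final $w$ has $\sigma(2w)>2b$, and (4.3) gives $\|w\|>\rho$. This always happens when Step 3 is entered from case (N) or (U).

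It remains to show that in case (T) the step is accepted if $\|s/\theta\|\le\rho$. We have

$$g^Ts\le0,\qquad s^TBs\le-g^Ts .$$

If $B$ is not positive definite, this follows from the choice of $d$. If $B$ is positive definite, it holds because $s=td$ with $0<t<1$.

Write $H=\nabla^2f(x)$. Then $(1-\theta)s^THs=s^TBs-\theta^3b$. Since $\theta\le\frac12$,

$$g^Ts+\tfrac12s^THs\le\Big(1-\frac1{2(1-\theta)}\Big)g^Ts-\frac{\theta^3b}{2(1-\theta)}\le-\tfrac12\theta^3b .$$

If $\|s\|\le\theta\rho$, the error in (2.1) is at most $\theta^3b/16$, so the step is accepted. □

Call the part of the run during which $N$ has a given value a *stage*. The next lemma limits the length of a random walk by the growth of its squared norm. This device is familiar from the walks used in discrepancy theory, for example by Lovett and Meka [2015].

**Lemma 2.** Conditional on the past, a stage with $N\ge49152K^2$ ends in a restart with probability at most $\frac13$.

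**Proof.** For $1\le i\le N$, let $w_i$ be the vector used in the $i$th move of the stage, with $w_i=0$ if there is no such move. Put $y_0=x_0$ and $y_i=y_{i-1}+\xi_iw_i$, where the $\xi_i$ are independent fair signs. The vector $w_i$ is determined before $\xi_i$ is drawn. By (4.1), every $y_i$ lies in $S$.

Since $\sigma(w_i)\le2b$, we have $E f(y_i)\le Ef(y_{i-1})+b$. Hence $Ef(y_N)\le F+Nb=\frac32F$. A restart caused by $f(y)>6F$ implies $f(y_N)>6F$. By Markov's inequality, this has probability at most $\frac14$.

Let $P$ be the probability that the stage contains $N$ moves. The norm comes from an inner product, so the cross terms below have mean zero. By Lemma 1,

$$D^2\ge E\|y_N-x_0\|^2=\sum_{i=1}^NE\|w_i\|^2\ge PN\rho^2 .$$

By (4.2), $P\le(256K^2/(9N))^{1/3}\le\frac1{12}$. Adding the two probabilities gives the result. □

**Lemma 3.** If $z=x+d$ is reported with weight $\theta$, then $\|d\|\le\theta D/2$, and for all $v$,

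$$\|\nabla f(z)\|_*\le\tfrac58\theta^2MD^2,\qquad v^T\nabla^2f(z)v\ge-\tfrac32\theta MD\|v\|^2 .$$

**Proof.** By (4.1), both points $y\pm d/\theta$ lie in $S$. Hence $\|d\|\le\theta D/2$.

Let $Q=B-\nabla^2f(x)=\theta(\nabla^2f(y)-\nabla^2f(x))$. Since $x,y\in S$, we have $\|Q\|\le\theta MD$. From $Bd=-g$ we get $g+\nabla^2f(x)d=-Qd$. By (2.2),

$$\|\nabla f(z)\|_*\le\theta MD\|d\|+\tfrac12M\|d\|^2\le\tfrac58\theta^2MD^2 .$$

Finally, $B$ is positive definite, and $\|\nabla^2f(z)-B\|\le M\|d\|+\|Q\|\le\frac32\theta MD$. □

**Proof of Theorem 2.** Let $N_0$ be the least power of two that is at least $49152K^2$. By Lemma 2, $N_\infty>2^iN_0$ with probability at most $3^{-i-1}$, for each $i\ge0$. Hence

$$E\,N_\infty\le N_0+\sum_{i\ge0}2^iN_0\,3^{-i-1}=2N_0\le2\cdot10^5K^2 .$$

The run does not depend on the norm, so $K$ may be replaced by $K_*$. The number of moves is at most $2+4+\dots+N_\infty<2N_\infty$. This proves (a).

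The point $z_j$ is reported with $\theta=2^{-j}$, so Lemma 3 gives the inequalities in (b). The value $f(x)$ never increases and stays in $[0,F]$. Each acceptance before the $j$th report reduces it by at least

$$\theta^3b/4\ge8^{-j}F/(8N_\infty).$$

The number of iterations through the $j$th report is therefore at most

$$8\cdot8^jN_\infty+2N_\infty+j\le9\cdot8^jN_\infty .$$

For (c), take the least $j\ge1$ with $4^{-j}MD^2\le\epsilon$. Then $2^j\le2(MD^2/\epsilon)^{1/2}$ and $2^{-j}MD\le\sqrt{M\epsilon}$. The last assertion follows from $(MD^2/\epsilon)^{3/2}\le K\cdot FM^{1/2}\epsilon^{-3/2}$. □

The same algorithm is faster on convex functions and near nondegenerate minimizers.

**Theorem 3.** Let the assumptions of Section 2 hold.

(a) If $f$ is convex, then in every ellipsoidal norm $f(z_j)-\min f\le4^{-j}MD^3$, and $z_j$ is reported within $65\cdot2^jKN_\infty$ iterations. An error of at most $\epsilon\le MD^3$ thus takes $O(K_*^2K(MD^3/\epsilon)^{1/2})$ expected iterations.

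(b) For general $f$, the following holds with probability one. If $\{z_j\}$ has a limit point $x_*$ with $\nabla^2f(x_*)$ positive definite, then all but finitely many iterations are reports, and the iterates converge to $x_*$ Q-superlinearly.

**Proof.** (a) Any minimizer lies in $S$, and so within $\frac54D$ of $z_j$. By convexity and Lemma 3, $f(z_j)-\min f\le4^{-j}MD^3$.

After the $i$th report, $f(x)\le f(z_i)$. The number of acceptances before the next report is therefore at most

$$\frac{4^{-i}MD^3}{8^{-i-1}F/(8N_\infty)}\le64\cdot2^iKN_\infty .$$

There are at most $64N_\infty$ acceptances before the first report. Summing, and adding the moves and reports, gives the bound.

(b) Assume that $N_\infty<\infty$, which holds with probability one. By Lemma 3, $x_*\in S$ and $\nabla f(x_*)=0$. Let $e=\|x-x_*\|$.

If $e$ and $\theta$ are small, then $B$ is uniformly positive definite for all $y\in S$. The identity $x+d-x_*=B^{-1}(B(x-x_*)-g)$, with (2.2) and $\|Q\|\le\theta MD$, gives a constant $C$ such that

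$$\|x+d-x_*\|\le C(\theta+e)e. \tag{4.4}$$

For small $e$ and $\theta$ it follows that $e/2\le\|d\|\le3e/2$. Also $f(x+d)\le f(x)$, since near $x_*$ the difference $f-f(x_*)$ lies between two positive multiples of the squared distance to $x_*$.

Consider a late report in the subsequence converging to $x_*$. There $e\le2\|d\|\le\theta D$. By (4.4), the new error is $O(\theta^2)$, and so at most $(\theta/2)^{3/2}$.

Now suppose that an iteration starts with $e\le\theta^{3/2}$ and $\theta$ small. Then $\|d/\theta\|\le\frac32\theta^{1/2}$. Since $b\ge F/(2N_\infty)$ and the Hessian is bounded on bounded sets, case (N) applies and a report is made. By (4.4), the new error is again at most $(\theta/2)^{3/2}$. By induction all later iterations are reports, and (4.4) gives the rate. □

The coin can be removed by using several probes. We need the following result of Alon, Babai, and Itai [1986]. For each $N$ one can construct $L=O(N^2)$ vectors $\xi^1,\dots,\xi^L\in\{-1,1\}^N$ such that, for uniformly chosen $l$, any four or fewer coordinates of $\xi^l$ are independent fair signs.

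**The Deterministic Variant.** Begin each stage with $L$ active probes at $x_0$. Let $G$ and $\sigma(w)$ be averages over the active probes.

In the $i$th move of the stage, add $\tau\xi^l_iw$ to each active probe $y^l$. Choose the common sign $\tau=\pm1$ to give the smaller sum of function values. A probe with $f(y^l)>24F$ becomes inactive and stays where it is. Restart only after the $N$th move.

**Theorem 4.** Let the assumptions of Section 2 hold with $\{f\le49F\}$ in place of $S$, also in the definitions of $D$, $M$, $K$, and $K_*$. Then the deterministic variant has $N_\infty\le456K_*^2$, and Theorem 2(b),(c) and Theorem 3 hold with certainty. The probes need $O(K_*^6)$ Hessian evaluations in the whole run. Each value of $\sigma$ costs $O(K_*^4)$ function values, and is needed only in reports and moves.

**Proof.** A move increases $\sum_lf(y^l)$ by at most $Lb$. This sum therefore stays at most $\frac32LF$ during a stage, and fewer than $L/16$ probes become inactive.

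The active probes lie in the level set, so (4.3) and $\|Q\|\le\theta MD$ hold by averaging. If $\sigma(w)\le2b$, some active probe has its own second difference at most $2b$. For that probe $f(y^l\pm w)\le49F$. The searches end for the same reasons as before. Thus Lemmas 1 and 3 remain valid.

Suppose that a stage completes $N$ moves with vectors $w_1,\dots,w_N$, in which the signs $\tau$ are absorbed. Put $X_l=\|\sum_i\xi_i^lw_i\|^2$. The mean of $X_l$ over $l$ is $\mu=\sum_i\|w_i\|^2>N\rho^2$. By four-wise independence, the mean of $X_l^2$ is

$$\mu^2+4\sum_{i<k}(w_i^TWw_k)^2\le3\mu^2 .$$

The Paley–Zygmund inequality shows that $X_l>\mu/2$ for at least $L/12$ indices. One of these belongs to a probe that is still active, for which $X_l=\|y^l-x_0\|^2\le D^2$. Hence $N\rho^2<2D^2$, and (4.2) gives $N<228K^2$.

Therefore $N_\infty\le456K^2$ in every ellipsoidal norm. The remaining arguments are unchanged. There are fewer than $2N_\infty$ moves, each involving $O(N_\infty^2)$ probes. □

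## 5. Conclusions.

One factorization and one search direction per iteration suffice for the $\epsilon^{-3/2}$ rate of accurate trust region steps. The constants do not depend on the conditioning of the Hessian or on the scaling of the variables. On the functions of Theorem 1, in any coordinates, the probe algorithm reaches a fixed accuracy in a bounded expected number of iterations. Descent by two-dimensional steps, and by exact steps after a change of variables, needs arbitrarily many.

In case (T), an accepted point $x+s$ may be replaced by any point with no larger function value, without affecting the iteration bounds. The probe can therefore serve as a safeguard for a method that also minimizes over a two-dimensional subspace.

The results have limits. They assume exact arithmetic, a known lower bound on $f$, and a bounded level set above the starting value. They bound the number of line searches, but not the number of function values within a search. The numerical constants are large, and the algorithm has not been tested computationally. We have also not shown that the power of $K$ in Theorem 2 is the best possible. Finding that power would give the exact cost of not knowing how the variables should be scaled.

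## References.

N. Alon, L. Babai, and A. Itai [1986], "A fast and simple randomized parallel algorithm for the maximal independent set problem", *Journal of Algorithms* 7, pp. 567-583.

Y. Arjevani, O. Shamir, and R. Shiff [2019], "Oracle complexity of second-order methods for smooth convex optimization", *Mathematical Programming* 178, pp. 327-360.

E. G. Birgin and J. M. Martínez [2019], "A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization", *Computational Optimization and Applications* 73, pp. 707-753.

R. H. Byrd, R. B. Schnabel, and G. A. Shultz [1988], "Approximate solution of the trust region problem by minimization over two-dimensional subspaces", *Mathematical Programming* 40, pp. 247-263. Also Report CU-CS-346-86, University of Colorado at Boulder.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford [2020], "Lower bounds for finding stationary points I", *Mathematical Programming* 184, pp. 71-120.

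C. Cartis, N. I. M. Gould, and Ph. L. Toint [2011], "Adaptive cubic regularisation methods for unconstrained optimization. Part II", *Mathematical Programming* 130, pp. 295-319.

F. E. Curtis, D. P. Robinson, and M. Samadi [2017], "A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization", *Mathematical Programming* 162, pp. 1-32.

N. Doikov and Yu. Nesterov [2023], "Affine-invariant contracting-point methods for convex optimization", *Mathematical Programming* 198, pp. 115-137.

S. Gratton, S. Jerad, and Ph. L. Toint [2023], "Yet another fast variant of Newton's method for nonconvex optimization", arXiv:2302.10065.

S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, and M. Takáč [2022], "A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate", arXiv:2211.00140.

F. Jarre and Ph. L. Toint [2016], "Simple examples for the failure of Newton's method with line search for strictly convex minimization", *Mathematical Programming* 158, pp. 23-34.

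F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey [2023], "Searching for optimal per-coordinate step-sizes with multidimensional backtracking", *Advances in Neural Information Processing Systems* 36.

S. Lovett and R. Meka [2015], "Constructive discrepancy minimization by walking on the edges", *SIAM Journal on Computing* 44, pp. 1573-1582.

W. F. Mascarenhas [2007], "On the divergence of line search methods", *Computational and Applied Mathematics* 26, pp. 129-169.

J. J. Moré and D. C. Sorensen [1983], "Computing a trust region step", *SIAM Journal on Scientific and Statistical Computing* 4, pp. 553-572.

Yu. Nesterov [2004], *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Yu. Nesterov and A. Nemirovskii [1994], *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

Yu. Nesterov and B. T. Polyak [2006], "Cubic regularization of Newton method and its global performance", *Mathematical Programming* 108, pp. 177-205.

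M. J. D. Powell [1970], "A new algorithm for unconstrained optimization", in *Nonlinear Programming*, J. B. Rosen, O. L. Mangasarian, and K. Ritter, eds., Academic Press, New York, pp. 31-65.

G. A. Shultz, R. B. Schnabel, and R. H. Byrd [1985], "A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties", *SIAM Journal on Numerical Analysis* 22, pp. 47-67.

C. Sirotenko [2026], "On the universality of simple trust-region algorithms", arXiv:2607.19647.
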